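# Pessimistic Hypervolume Maximization by a Single Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy multi-objective optimization, a learner uses logged data to choose $K$ policies whose values in $m$ objectives have a large hypervolume. Alizadeh et al. (2024) showed that if the learner optimizes lower confidence bounds, its error depends only on the confidence widths of an optimal set. We give a simpler proof, which translates the whole dominated region once instead of accounting for each policy separately. The proof takes a few lines and uses only basic properties of volume. It also gives a stronger theorem: the sum of widths over the optimal policies becomes a maximum. This saves a factor of up to $K$, and the resulting constant is sharp.

## 1 Introduction

When policies are judged by several objectives, there is rarely a single best one. A common remedy is to return a short list of policies and to score the list by its *hypervolume*, the volume of the region that it dominates (Zitzler and Thiele, 1999). In the *off-policy* setting, policy values are estimated from logged data, and a list may score well only because its estimates are too high.

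Alizadeh et al. (2024) address this by maximizing the hypervolume of *lower confidence bounds (LCBs)*. Their main result, Theorem 2 in their paper, bounds the error by twice the sum of confidence widths over all objectives and all policies in an optimal list. Their proof breaks the hypervolume error into one term per policy and objective, and then applies a lemma on approximate maximization of set functions.

An example suggests that this decomposition is unnecessary. With two objectives, the dominated region is a staircase. Suppose that every value drops by $\varepsilon$. One can measure the loss by drawing two thin strips along each of the $K$ steps. But the staircase has merely slid toward the origin, so the area lost is the area that crossed the two axes. This is at most $2\varepsilon$, however many steps there are.

We make three contributions. First, we turn this observation into a complete proof of the main theorem of Alizadeh et al. (2024). The proof consists of Lemma 1 and one chain of inequalities (Theorem 2). Second, the same lemma proves their companion theorem on optimization without pessimism (Theorem 1). Finally, both bounds lose their explicit dependence on $K$, and we show that the constant in the pessimistic bound cannot be lowered.

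## 2 Setting

### 2.1 Multi-Objective Policy Optimization

We write $[m] = \{1, \dots, m\}$ and compare vectors coordinate by coordinate. Let $\Pi$ be a class of policies, finite or infinite, and let $V: \Pi \to [0,1]^m$ be the unknown *value function*. For a finite set $S \subseteq \Pi$ and any $F: \Pi \to \mathbb{R}^m$, the *dominated region* is
$$
D(S, F) = \{y \in [0,1]^m : y \le F(\pi) \text{ for some } \pi \in S\}.
$$
It is a finite union of boxes, and its volume is the *hypervolume* $\mathrm{vol}(S, F)$. We denote by $S_*$ a maximizer of $\mathrm{vol}(\cdot, V)$ over sets of $K$ policies.

**Definition 1.** Let $\alpha \in [0,1]$. A set $\hat S$ of $K$ policies is *$\alpha$-approximate for $F$* if $\mathrm{vol}(\hat S, F) \ge \alpha \, \mathrm{vol}(S, F)$ for every set $S$ of $K$ policies.

This is the guarantee of the optimization oracle in Alizadeh et al. (2024).

### 2.2 Off-Policy Estimation

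The logged data provide an estimate $\hat V_i(\pi)$ and a *confidence width* $c_i(\pi) \ge 0$ for each objective and policy. The LCB is $L_i(\pi) = \hat V_i(\pi) - c_i(\pi)$. As in the original theorems, the only statistical hypothesis is that the event
$$
E = \big\{\, |V_i(\pi) - \hat V_i(\pi)| \le c_i(\pi) \text{ for all } i \in [m] \text{ and } \pi \in \Pi \,\big\}
$$
has probability at least $1 - \delta$.

We do not require $\hat V$ or $L$ to take values in $[0,1]^m$. Clipping a function to $[0,1]^m$ changes its dominated region only within the faces $\{y_i = 0\}$, so it changes no hypervolume. Our results therefore cover both clipped and unclipped estimators.

We aggregate the widths in two ways,
$$
c(S) = \sum_{i=1}^m \sum_{\pi \in S} c_i(\pi), \qquad
w(S) = \sum_{i=1}^m \max_{\pi \in S} c_i(\pi).
$$
The original bounds use $c(S)$ and ours use $w(S)$. Since the widths are nonnegative, $w(S) \le c(S)$.

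## 3 Analysis

We prove the translation lemma in Section 3.1 and derive both guarantees from it in Section 3.2. Section 3.3 compares the argument with earlier ones and is not needed for the proofs.

### 3.1 Translating the Dominated Region

**Lemma 1.** *Let $S \subseteq \Pi$ be finite, $F, G: \Pi \to \mathbb{R}^m$, and $\varepsilon \in [0,\infty)^m$. If $G(\pi) \ge F(\pi) - \varepsilon$ for all $\pi \in S$, then*
$$
\mathrm{vol}(S, G) \ge \mathrm{vol}(S, F) - \sum_{i=1}^m \varepsilon_i .
$$

*Proof.* Remove from $D(S,F)$ the $m$ slabs $\{y \in [0,1]^m : y_i < \varepsilon_i\}$, whose total volume is at most $\sum_i \varepsilon_i$. Each remaining point $y$ satisfies $0 \le y - \varepsilon \le F(\pi) - \varepsilon \le G(\pi)$ for some $\pi \in S$. So translation by $-\varepsilon$, which preserves volume, carries the remainder into $D(S,G)$. $\square$

The case $\varepsilon = 0$ says that raising the values cannot lower the hypervolume.

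### 3.2 Hypervolume Maximization

Our theorems are numbered as in Alizadeh et al. (2024), and neither uses the other. In each statement, the rightmost expression is the original bound. The second inequality always holds, because $\alpha \le 1$ and $0 \le w \le c$, so only the first needs proof.

We begin with optimization of the estimate $\hat V$ itself.

**Theorem 1.** *Suppose that $\mathbb{P}(E) \ge 1 - \delta$ and that $\hat S$ is $\alpha$-approximate for $\hat V$. With probability at least $1 - \delta$,*
$$
\mathrm{vol}(\hat S, V)
\ \ge\ \alpha \, \mathrm{vol}(S_*, V) - \alpha \, w(S_*) - w(\hat S)
\ \ge\ \alpha \, \mathrm{vol}(S_*, V) - c(S_*) - c(\hat S).
$$

*Proof.* On the event $E$,
$$
\mathrm{vol}(\hat S, V) + w(\hat S)
\ \ge\ \mathrm{vol}(\hat S, \hat V)
\ \ge\ \alpha \, \mathrm{vol}(S_*, \hat V)
\ \ge\ \alpha \big(\mathrm{vol}(S_*, V) - w(S_*)\big).
$$
The middle step is Definition 1. The outer steps are Lemma 1 with $\varepsilon_i = \max_{\pi \in S} c_i(\pi)$, first for $S = \hat S$ and then for $S = S_*$. $\square$

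The term $w(\hat S)$ is the price of selecting policies that may be overestimated. The main theorem shows that pessimism eliminates it.

**Theorem 2 (main theorem).** *Suppose that $\mathbb{P}(E) \ge 1 - \delta$ and that $\hat S$ is $\alpha$-approximate for $L$. With probability at least $1 - \delta$,*
$$
\mathrm{vol}(\hat S, V)
\ \ge\ \alpha \, \mathrm{vol}(S_*, V) - 2 \alpha \, w(S_*)
\ \ge\ \alpha \, \mathrm{vol}(S_*, V) - 2 c(S_*).
$$

*Proof.* On the event $E$, we have $V_i(\pi) \ge L_i(\pi) \ge V_i(\pi) - 2c_i(\pi)$ for all $i$ and $\pi$. Hence
$$
\mathrm{vol}(\hat S, V)
\ \ge\ \mathrm{vol}(\hat S, L)
\ \ge\ \alpha \, \mathrm{vol}(S_*, L)
\ \ge\ \alpha \big(\mathrm{vol}(S_*, V) - 2 w(S_*)\big).
$$
The steps are Lemma 1 with $\varepsilon = 0$, Definition 1, and Lemma 1 with $\varepsilon_i = 2 \max_{\pi \in S_*} c_i(\pi)$. $\square$

### 3.3 Discussion

**What is simpler.** The original proof of Theorem 2 has two parts. The first, Lemma 4 there, writes the hypervolume difference as an integral of indicators. It separates the policies by an inequality for Boolean disjunctions, separates the objectives by an inequality for conjunctions, and evaluates the resulting $Km$ integrals. Geometrically, it places a slab at every upper face of every box. The recent point-by-point proofs in Section 4 organize the same accounting differently. Lemma 1 does none of this accounting. It moves the region in one piece and pays for $m$ slabs at the faces of the cube.

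The second part, Lemma 3 there, analyzes maximizers of a penalized set function $\tilde g(S) - c(S)$. We do not need it, and dropping it also removes a small mismatch. That lemma is invoked with $\tilde g = \mathrm{vol}(\cdot, L)$, although the oracle maximizes $\mathrm{vol}(\cdot, L)$ with no further penalty. The fact actually required is $\mathrm{vol}(\hat S, L) \le \mathrm{vol}(\hat S, V)$, which is our first step.

**Dependence on $K$.** If every policy in $S_*$ has the same widths, then $w(S_*) = c(S_*)/K$. Alizadeh et al. (2024) use widths of order $\beta\sigma/\sqrt{n}$ when the propensity ratios are bounded. Here $n$ is the sample size, $\sigma$ is the noise level, and $\beta$ is a confidence parameter. With these widths and the same hypothesis on $E$, their error term $O(\beta\sigma K m/\sqrt{n})$ improves to $O(\beta\sigma m/\sqrt{n})$.

**Sharpness.** For any $K$, $m$, and $\alpha \in (0,1]$, the coefficient $2\alpha$ in Theorem 2 cannot be reduced under the stated hypotheses. To see this, take $\gamma \in (0, 1/2)$, set every width to $\gamma$, and let $v = \alpha^{1/m}(1 - 2\gamma)$. Let $\Pi$ contain $K$ policies of each of the following types, with the same entries in every objective.

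| Type | $V_i$ | $\hat V_i$ | $L_i$ |
|---|---|---|---|
| Underestimated | $1$ | $1 - \gamma$ | $1 - 2\gamma$ |
| Overestimated | $v$ | $v + \gamma$ | $v$ |

The event $E$ holds, $\mathrm{vol}(S_*, V) = 1$, and $w(S_*) = m\gamma$. The largest hypervolume under $L$ is $(1 - 2\gamma)^m$. The set $\hat S$ of all overestimated policies has hypervolume $v^m = \alpha(1 - 2\gamma)^m$ under both $L$ and $V$. It is therefore $\alpha$-approximate for $L$, and
$$
\frac{\alpha \, \mathrm{vol}(S_*, V) - \mathrm{vol}(\hat S, V)}{w(S_*)}
= \alpha \, \frac{1 - (1 - 2\gamma)^m}{m\gamma}
\ \longrightarrow\ 2\alpha
\quad \text{as } \gamma \to 0 .
$$

## 4 Related Work

The problem, the estimator, and the original forms of both theorems are due to Alizadeh et al. (2024). The three-step comparison in the proof of Theorem 2 is the standard argument for pessimism in offline learning. See, for instance, Jin et al. (2021) and Rashidinejad et al. (2021).

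Several recent papers bound hypervolume perturbations one point at a time. Gutowski et al. (2026, Lemma 3) replace the points successively, cover each increment by one slab per objective, and add the increments. Emmerich (2026, proof of Theorem 1) treats two objectives and covers the symmetric difference of two unions by the symmetric differences of their boxes. Wang et al. (2026, Lemma B.5) obtain a Lipschitz constant proportional to the number of points. Like the original bound, these estimates pay for every point.

Hypervolume bounds that treat a set as a whole are also known, and we claim no priority for the inequality in Lemma 1. Its hypothesis is a form of additive $\varepsilon$-dominance, the relation behind the $\varepsilon$-indicator of Zitzler et al. (2003). The closest result that we know is by Warnow (2026, Theorem 6.5), who relates the $\varepsilon$-indicator to the hypervolume deficit within a general theory of quality measures. Zuluaga et al. (2013) control hypervolume error through the size of confidence regions in active learning. Shi (2026) uses a Lipschitz estimate in Hausdorff distance to analyze a multi-objective bandit. We rely on none of these results. Our contribution is to show that a three-sentence translation argument is all the geometry that the off-policy theorem needs, and that it yields the sharp constant.

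## 5 Conclusions

The guarantee for pessimistic hypervolume maximization follows from one fact: lowering all values by a vector $\varepsilon$ costs at most $\sum_i \varepsilon_i$ in hypervolume. This gives the theorem of Alizadeh et al. (2024) for every policy class, estimator, and approximation factor that it covers, with a maximum over policies in place of a sum. As in that theorem, the joint validity of the confidence intervals is a hypothesis, which must be established separately for a given estimator and policy class.
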